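# The Price of Nonorthogonality in MDL Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

In an orthonormal basis a threshold finds the index set that minimizes Rissanen's *normalized maximum likelihood* denoising criterion. We determine how far this extends to square regression matrices whose Gram matrix has condition number at most $\kappa$. The loss is the excess of the criterion over its minimum, per data point, in the worst case over the matrix and the data. For each fixed rational $\kappa>1$ a variational formula defines a number $L(\kappa)>0$ such that, for every $\delta>0$, a randomized polynomial time algorithm has expected excess at most $L(\kappa)+\delta$, while excess $L(\kappa)-\delta$ is NP-hard to guarantee. We prove $L(\kappa)\le\frac{\kappa+1}{\kappa-1}\ln\kappa-2$. This bound is sharp within a factor $1.45$ as $\kappa\to1$, where it is of order $(\kappa-1)^2$, and within an additive constant as $\kappa\to\infty$. Plain thresholding falls short: as $\kappa\to1$ its worst case excess has the exact order $(\kappa-1)^{4/3}$.

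keywords: subset selection, threshold, stochastic complexity, condition number, hardness of approximation

## 1 Introduction

Denoising by the *Minimum Description Length* (*MDL*) principle expands a data vector $x\in\mathbb R^n$ in the columns of a nonsingular $n\times n$ matrix $W$ and keeps those columns that give the data the shortest code. Let $\gamma$ be a set of $k$ column indices, $S_\gamma$ the squared length of the projection of $x$ on the span of these columns, and $T_\gamma=\|x\|^2-S_\gamma$. By the *Normalized Maximum Likelihood* (*NML*) method Rissanen, [16], obtained the criterion

$$C_\gamma=(n-k)\ln\frac{T_\gamma}{n-k}+k\ln\frac{S_\gamma}{k}+p(k) \tag{1}$$

with $p=0$. It is twice a code length, from which we have dropped a constant and a term that varies by at most $2\ln n$. Roos, Myllymäki and Rissanen, [17], added a code for $\gamma$, which amounts to

$$p(k)=2k\ln\frac nk+2(n-k)\ln\frac n{n-k}.$$

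All our results hold for both choices of $p$.

By Theorem 2 of [16], when $W$ is orthonormal the search among the $2^n$ index sets reduces to sorting the coefficients. Many bases in use, such as biorthogonal wavelets, are not orthonormal, and we ask what remains of the theorem for them. Call $W$ *$\kappa$-conditioned* if the eigenvalues of $W'W$ lie in $[1/\kappa,1]$. Since rescaling the columns does not affect (1), only the ratio of the end points matters. Write $\epsilon=\kappa-1$, and define the *excess* of an index set by

$$\Delta(\gamma)=\frac1n\Big(C_\gamma-\min_{\gamma'}C_{\gamma'}\Big).$$

For unrestricted matrices subset selection is NP-hard, [14], [10], and hard to approximate, [7]. In [5] the eigenvalues of the Gram matrix were used to bound the approximation ratio of simple rules at a fixed $k$. The same kind of comparison shows that thresholding has excess at most $\ln\kappa$, which is of first order in $\epsilon$. In [1] the best residual with $k$ columns was matched with $O(\kappa k)$ columns, and in [12] it was shown, under a small-set expansion hypothesis, that no smaller power of $\kappa$ will do. That barrier concerns the number of columns and large $\kappa$. For the criterion (1) we know of no earlier guarantee of smaller order than $\ln\kappa$, and of no lower bound at a given $\kappa$.

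We find the exact limit $L(\kappa)$ of the excess achievable in randomized polynomial time, for each fixed rational $\kappa>1$ and assuming $\mathrm{RP}\ne\mathrm{NP}$ (Theorems 2 and 3). It satisfies

$$\ln\kappa-11\ \le\ L(\kappa)\ \le\ H(\kappa):=\frac{\kappa+1}{\kappa-1}\ln\kappa-2, \tag{2}$$

and, as $\epsilon\to0$,

$$\frac{\pi-2}{\pi^2}\,\epsilon^2-O(\epsilon^3)\ \le\ L(\kappa)\ \le\ \frac{\epsilon^2}{6}. \tag{3}$$

A deterministic algorithm comes arbitrarily close to the guarantee $H(\kappa)$. For instance $H(2)\approx0.079$, against $\ln2\approx0.693$. Plain thresholding is also better than the first order bound suggests, but its worst case excess for small $\epsilon$ is of order $\epsilon^{4/3}$ (Theorems 1 and 5). The first order loss disappears because the criterion leaves the noise variance free. This lets us vary the threshold at second order cost, and averaging over thresholds smooths the selection problem.

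Several tools are borrowed. The semidefinite relaxation is that of Dong, Chen and Linderoth, [6], though the rounding differs from theirs. Rounding with a Gaussian vector, and matching it by a central limit theorem in a hardness proof, is the pattern of the work on Grothendieck problems, [15], [11], [9], [3]. Lemma 5 is the decoding argument of [9] and [3]. The function $\psi$ in Lemma 4 is a smoothed truncated square of the kind used by Blake and Zisserman, [2].

The results are worst case statements about code length for individual data sequences. They say nothing about estimation risk, and the hard matrices are not wavelet bases. We have not found a closed form for $L(\kappa)$.

## 2 The *NML* Criterion for a General Basis

Let $W$ be $\kappa$-conditioned, $G=W'W$ and $b=W^{-1}x$. Write $\bar\gamma$ for the complement of $\gamma$, and $y_{\bar\gamma}$ for the vector $y$ with the entries in $\gamma$ set to zero. Then $T_\gamma$ is the minimum of $(b-\beta)'G(b-\beta)$ over $\beta$ supported on $\gamma$, so that

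$$\kappa^{-1}\|b_{\bar\gamma}\|^2\le T_\gamma\le\|b_{\bar\gamma}\|^2. \tag{4}$$

We allow the empty and the full set, both with the value $n\ln(\|x\|^2/n)$. This is only a convenience, since a one-element set costs at most $p(1)=O(\ln n)$ more. The minimum of (1) is $-\infty$ exactly when $b$ or $W'x$ has a zero entry, and a minimizer is then found by inspection. We exclude such data throughout.

The columns of $(W')^{-1}$ indexed by $\bar\gamma$ span the orthogonal complement of the columns of $W$ indexed by $\gamma$. Hence the instance $(G,b)$ has a *dual* $(G^{-1}/\kappa,\,Gb)$, which is again $\kappa$-conditioned. Passing to it exchanges $\gamma$ with $\bar\gamma$ and, up to a common factor, $S$ with $T$. Excesses are preserved.

The *threshold sets* of a vector $y$ are the $n+1$ initial segments of the indices, sorted by decreasing $|y_i|$ with ties broken by index. They include every set $\gamma(y,s)=\{i:y_i^2>s\}$.

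### 2.1 Linearization

**Lemma 1** *Suppose the empty set is not optimal. In the given instance or its dual there are an optimal set $\gamma^*$, of size $0<k^*<n$ and residual $T^*$, and numbers $c,\lambda>0$ such that, with $A=c+T^*$,*

$$\Delta(\gamma)\le\ln t+\frac{c+T_\gamma+t\lambda|\gamma|}{tA}-\frac{c+T^*+\lambda k^*}{A} \tag{5}$$

*for all $\gamma$ and all $t>0$.*

Proof: By concavity of the logarithm, for every $\rho>0$,

$$C_\gamma\le n\ln\frac{T_\gamma+S_\gamma/\rho}{n}+k\ln\rho+p(k),$$

with equality when $\rho$ is the ratio of $S_\gamma/k$ to $T_\gamma/(n-k)$. An optimal set $\gamma^*$ is neither empty nor full. Let $\rho$ be its ratio. Then $\rho\neq1$, for otherwise $C_{\gamma^*}\ge C_\emptyset$. Duality inverts $\rho$, so we may assume $\rho>1$.

With $c=\|x\|^2/(\rho-1)$ we have $T_\gamma+S_\gamma/\rho=(1-1/\rho)(c+T_\gamma)$. Since $p$ is concave,

$$C_\gamma-C_{\gamma^*}\le n\ln\frac{c+T_\gamma}{A}+\ell\,(k-k^*),\qquad \ell=\ln\rho+p'(k^*).$$

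Here $\ell>0$, or else the right side would be negative for the full set. Put $\lambda=A\ell/n$ and use $\ln u\le\ln t+u/t-1$. ∎

Each rule below is run on both the instance and its dual, includes the empty set among its candidates, and returns the candidate with the least value of (1). In analyzing a rule we may therefore assume (5).

### 2.2 Orthonormal Proxies

The eigenvalues of $D=G^{-1}-I$ lie in $[0,\epsilon]$. With $D^+$ the pseudoinverse, let $Q(y)=(y-b)'D^+(y-b)$ if $y-b$ is in the range of $D$, and $Q(y)=\infty$ otherwise. Put

$$V_s(y)=Q(y)+\sum_i\min(y_i^2,s).$$

The next lemma says that our problem is an orthonormal one in which the coefficients may be moved from $b$ to $y$ at the cost $Q(y)$.

**Lemma 2** *We have $T_\gamma=\min_y\{Q(y)+\|y_{\bar\gamma}\|^2\}$, and the minimizer satisfies $y-b=-Dy_{\bar\gamma}$. Consequently*

$$T_{\gamma(y,s)}+s|\gamma(y,s)|\le V_s(y),\qquad \min_\gamma\{T_\gamma+s|\gamma|\}=\min_yV_s(y). \tag{6}$$

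Proof: Diagonalizing $D$ shows that $e'Ge$ is the minimum of $\xi'D^+\xi+\|e+\xi\|^2$ over $\xi$ in the range of $D$. Take $e=b-\beta$ and $y=b+\xi$, and minimize first over $\beta$ supported on $\gamma$. The formula for the minimizer is the stationarity condition in $\xi$. For (6), minimize $\|y_{\bar\gamma}\|^2+s|\gamma|$ one index at a time. ∎

### 2.3 Embedding a Simpler Criterion

Our lower bounds start from a smaller instance, the *core*. Fix $q,\mu,K>0$ and $\kappa$. Let $P$ be an orthogonal projection on $\mathbb R^J$, let $0<\epsilon_1\le\epsilon$, and let $m\in\mathbb R^J$ satisfy $Pm=0$ and $1/K\le m_i^2\le K$. The core has the data $m$ and the matrix

$$W_0=I-\big(1-(1+\epsilon_1)^{-1/2}\big)P.$$

Its coefficient vector is $m$, and its matrix $D$ is $\epsilon_1P$. Denote its residuals by $T^0_\nu$, put $h=J/\mu$, and define

$$\Gamma_\nu=\ln\Big(q+\frac{T^0_\nu}{h}\Big)+\frac{|\nu|}{h},\qquad \nu\subset\{1,\dots,J\}. \tag{7}$$

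For an integer $N\le J$, enlarge the core to size $n=NJ$ by taking $W=\mathrm{diag}(W_0,I)$. One new coordinate, the *anchor*, has a value $b_+$ with $he^{N\mu}\le b_+^2\le2he^{N\mu}$. The others, the *padding*, share a value $b_-$ with $nb_-^2=(1+o(1))qh$. Both values can be rational. In this subsection $o(1)$ refers to $N\to\infty$ and is uniform in $J,P,m,\epsilon_1$. Note that $x=b=W'x$.

**Lemma 3** *Let $\gamma$ contain the anchor and meet the core in $\nu$. Then*

$$\frac1n\min(C_\gamma,C_{\bar\gamma})\ge\ln\frac hn+\Gamma_\nu-o(1).$$

*If $\gamma$ contains no padding, then $C_\gamma/n\le\ln(h/n)+\Gamma_\nu+o(1)$.*

Proof: By (4), $T_\gamma+T_{\bar\gamma}\le\|b\|^2=\|x\|^2$, that is, $S_{\bar\gamma}\ge T_\gamma$. Both $S_\gamma$ and $T_{\bar\gamma}$ are at least $b_+^2$, and $p\ge0$. With $z=k/n$, both $C_\gamma/n$ and $C_{\bar\gamma}/n$ are therefore at least

$$\ln\frac hn+(1-z)\ln\frac{T_\gamma}{h(1-z)}+z\ln\frac{b_+^2}{hz}. \tag{8}$$

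Suppose $z>N^{-1/2}$. The last term is at least $\mu\sqrt N$. The middle term is bounded below, because (4) gives $T_\gamma\ge(n-k)b_-^2/\kappa$ for large $N$. Since $\Gamma_\nu$ is bounded, the claim holds.

Suppose $z\le N^{-1/2}$. Then $T_\gamma/h=q+T^0_\nu/h+o(1)$, which stays in a compact subset of $(0,\infty)$. The last term is $zN\mu+o(1)=k/h+o(1)$. So (8) equals

$$\ln(h/n)+\Gamma_\nu+(k-|\nu|)/h+o(1).$$

Without padding, $(k-|\nu|)/h=1/h=o(1)$ and $z\le2/N$. In this case $C_\gamma/n$ exceeds (8) by $z\ln(S_\gamma/b_+^2)+p(k)/n=o(1)$. ∎

## 3 Regression with Nonorthogonal Bases

### 3.1 Plain Thresholding

The direct extension of the procedure in [16] evaluates (1) on the threshold sets of $W^{-1}x$ and on the complements of the threshold sets of $W'x$. We call it the *threshold rule*.

**Theorem 1** *For a $\kappa$-conditioned matrix the threshold rule has excess at most $\ln\kappa$. If $0<\epsilon\le1$, its excess is also at most $6\epsilon^{4/3}$.*

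Proof: By (4) the threshold set of $b$ of size $k^*$ has residual at most $\kappa T^*$. Taking $t=\kappa$ in (5) gives the first claim.

For the second, let $y$ be the minimizer in Lemma 2 for $\gamma^*$, and let $\xi=y-b$. Then $\|\xi\|^2\le\epsilon^2T^*\le\epsilon^2A$ and $V_\lambda(y)\le T^*+\lambda k^*$. Using this $y$ in Lemma 2 for $\gamma=\gamma(b,s)$ we get

$$T_\gamma+s|\gamma|\le V_s(y)+\sum_i|y_i^2-s|\,\mathbf 1\{\sqrt s\text{ lies between }|b_i|\text{ and }|y_i|\}.$$

A nonzero term of the sum is at most $2\sqrt s\,|\xi_i|+\xi_i^2$.

Let $s=t\lambda$, where $t$ is uniform on $[1-w,1+w]$ and $w=\epsilon^{2/3}$. Then $\sqrt s\le\sqrt{2\lambda}$, and the density of $\sqrt s$ is at most $\sqrt2/(w\sqrt\lambda)$. The $i$'th term thus has mean at most $(4/w+1)\xi_i^2$. Also $EV_{t\lambda}(y)\le V_\lambda(y)$ by concavity in $t$. Multiply (5) by $t$ and take means. Since $Et=1$ and $E\,t\ln t\le Et^2-1=w^2/3$, the excess is at most

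$$\frac{w^2}3+\frac{5\epsilon^2}{w}\le6\epsilon^{4/3}.\qquad∎$$

### 3.2 The Best Polynomial Time Rule

A *profile* consists of numbers $q>0$ and $r\ge0$ and a finite list of triples $(\mu_j,m_j,U_j)$. Here $\mu_j>0$, $m_j$ is real, and $U_j$ is a random variable with finitely many values, mean zero and variance $\sigma_j^2$. The profile is *admissible* if

$$\sum_j\mu_j\sigma_j^2\le\epsilon r.$$

With $Z$ standard normal, define

$$\Phi(t,\theta)=\ln t+\frac1t\Big(q+r\theta^2+\sum_j\mu_jE\min\{(m_j+\theta\sigma_jZ)^2,t\}\Big),\qquad \Phi_0=\inf_{t>0,\ \theta\in\mathbb R}\Phi(t,\theta),$$

$$\Phi_1=q+r+\sum_j\mu_jE\min\{(m_j+U_j)^2,1\},$$

and finally

$$L(\kappa)=\sup\{\Phi_0-\Phi_1:\text{ the profile is admissible}\}. \tag{9}$$

In words, $\Phi_1$ is the cost after a hidden displacement $U_j$ of the coefficients $m_j$, and $\Phi_0$ is the least cost that a Gaussian imitation of the displacement can reach. Clearly $L$ is nondecreasing.

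**Lemma 4** *Every admissible profile satisfies $\inf_t\Phi(t,0)\le\Phi_1+H(\kappa)$. Hence $L(\kappa)\le H(\kappa)$.*

Proof: Let $t$ have the density $\sqrt\kappa\,s^{-3/2}/(2\epsilon)$ on $1/\kappa\le s\le\kappa$. Integration gives

$$\Pr(t>s)=\frac{\sqrt{\kappa/s}-1}{\epsilon}\ \text{ on this interval},\qquad Et=1,\qquad E\,t\ln t=H(\kappa).$$

Put $\psi(y)=E\min(y^2,t)$, which is at most $\min(y^2,1)$. Its derivative $2y\Pr(t>y^2)$ is continuous and piecewise linear with the slopes $2$, $-2/\epsilon$ and $0$. So $\psi(y)+y^2/\epsilon$ is convex, and Jensen's inequality gives

$$\psi(m_j)\le E\min\{(m_j+U_j)^2,1\}+\sigma_j^2/\epsilon.$$

By admissibility,

$$\inf_t\Phi(t,0)\le E[t\,\Phi(t,0)]=H(\kappa)+q+\sum_j\mu_j\psi(m_j)\le H(\kappa)+\Phi_1.\qquad∎$$

With $u=\frac12\ln\kappa$ we have $H(\kappa)=2(u\coth u-1)\le2u^2/3\le\epsilon^2/6$. This proves the upper bounds in (2) and (3).

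**Theorem 2** *Fix a rational $\kappa>1$ and $\delta>0$. For rational $\kappa$-conditioned matrices and rational data there is a randomized polynomial time algorithm with expected excess at most $L(\kappa)+\delta$. There is also a deterministic polynomial time algorithm with excess at most $H(\kappa)+\delta$.*

Proof: For each $k=1,\dots,n-1$ consider the semidefinite program

$$\begin{aligned}&\text{minimize}\quad b'Gb-2b'G\beta+\mathrm{tr}(GX)\\ &\text{subject to}\quad X\succeq\beta\beta',\quad \beta_i^2\le z_iX_{ii},\quad 0\le z_i\le1,\quad \textstyle\sum_iz_i\le k.\end{aligned} \tag{10}$$

A set $\gamma$ of size $k$, with its least squares coefficients, gives a feasible point of value $T_\gamma$ and with $\mathrm{tr}X\le\kappa\|x\|^2$. We may thus add the bound $\mathrm{tr}X\le\kappa\|x\|^2+2n$. The point $\beta=0$, $X=I$, $z_i=1/(2n)$ is interior. The ellipsoid method, [8], therefore finds in polynomial time an interior point whose value is within $\delta\min_ib_i^2/(2\kappa)$ of the optimum. For $k=k^*$ its value is at most $T^*+\delta A/2$, by (4).

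Draw a normal vector $g$ with mean zero and covariance $Y=X-\beta\beta'$, and form the line

$$y(\theta)=\beta+\theta g+G(b-\beta-\theta g),\qquad\theta\in\mathbb R.$$

The randomized algorithm evaluates (1) on all threshold sets of all $y(\theta)$. The order of the $|y_i(\theta)|$ changes at $O(n^2)$ values of $\theta$, so there are $O(n^3)$ such sets. The deterministic algorithm uses $y(0)$ only.

We analyze $k=k^*$. Since $y(\theta)-b=-DG(b-\beta-\theta g)$,

$$Q(y(\theta))=(b-\beta-\theta g)'(G-G^2)(b-\beta-\theta g).$$

Hence $EQ(y(\theta))=Q(y(0))+\theta^2r_0$, where $r_0=\mathrm{tr}((G-G^2)Y)$. With $e=G(b-\beta-g)$, the value of our point in (10) equals

$$Q(y(0))+r_0+\sum_iEe_i^2. \tag{11}$$

From $(I-G)^2\preceq\epsilon(G-G^2)$ we also get

$$\sum_i\mathrm{Var}\,y_i(1)=\mathrm{tr}((I-G)^2Y)\le\epsilon r_0. \tag{12}$$

For each $i$ we now construct a finitely valued pair $(\tilde\beta_i,\tilde e_i)$ with the same mean and covariance as $(\beta_i+g_i,e_i)$. With probability $1-z_i$ let $\tilde\beta_i=0$. Otherwise let it have a two-point law with mean $\beta_i/z_i$ and second moment $X_{ii}/z_i$, which is possible because $\beta_i^2\le z_iX_{ii}$. Let $\tilde e_i$ be the linear regression function of $e_i$ on $\beta_i+g_i$, evaluated at $\tilde\beta_i$, plus an independent random sign times the residual standard deviation. Then $\tilde y_i=\tilde\beta_i+\tilde e_i$ has the mean $y_i(0)$ and the variance of $y_i(1)$. Since $\tilde y_i=\tilde e_i$ whenever $\tilde\beta_i=0$,

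$$E\min(\tilde y_i^2,\lambda)\le Ee_i^2+\lambda z_i. \tag{13}$$

Define a profile by

$$q=\frac{c+Q(y(0))}A,\quad r=\frac{r_0}A,\quad \mu_i=\frac\lambda A,\quad m_i=\frac{y_i(0)}{\sqrt\lambda},\quad U_i=\frac{\tilde y_i-y_i(0)}{\sqrt\lambda}.$$

It is admissible by (12). By (11) and (13),

$$\Phi_1\le\frac{c+T^*+\lambda k^*}A+\frac\delta2,\qquad\text{while}\qquad \Phi(t,\theta)=\ln t+\frac{c+EV_{t\lambda}(y(\theta))}{tA}.$$

By (5) and (6) the candidate $\gamma(y(\theta),t\lambda)$ has expected excess at most $\Phi(t,\theta)-\Phi_1+\delta/2$. The infimum over $t$ and $\theta$ gives the first claim. The infimum over $t$ at $\theta=0$ gives the second, by Lemma 4.

It suffices to draw $g$ to polynomially many bits. Indeed, the relevant $t^{\pm1}$ and $|\theta|$ are at most exponential in the input length, and the remaining $\delta/2$ absorbs the rounding error. ∎

### 3.3 The Matching Lower Bound

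We use the hardness of *smooth label cover*, [9], in the form of [3, Theorem 2.1]. An instance is a regular graph on a vertex set $\mathcal V$, with a map $\pi_{ev}$ on the labels $\{1,\dots,R\}$ for each edge $e$ and each end point $v$. A labeling of the vertices *satisfies* $e=(v,w)$ if $\pi_{ev}$ and $\pi_{ew}$ send the two labels to the same value.

The theorem says that for all $\zeta,\chi>0$ there are $R=R(\zeta,\chi)$ and $\tau=\tau(\zeta)$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from those where every labeling satisfies less than a fraction $\zeta$. This holds for instances with the following properties:

(a) For each $v$, two distinct labels have the same image under $\pi_{ev}$ for at most a fraction $\chi$ of the edges at $v$.

(b) Every map is at most $\tau$-to-one.

(c) A fraction $\eta$ of the vertices spans at least a fraction $\eta^2/2$ of the edges.

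**Lemma 5** *For $0<\eta<1\le M$ there is an $R$ such that, given a rational subspace $\mathcal H$ of vectors $\alpha=(\alpha_v)_{v\in\mathcal V}$ with $\alpha_v\in\mathbb R^R$, it is NP-hard to distinguish these cases.*

*Yes: For some $\alpha\in\mathcal H$ every $\alpha_v$ is a standard unit vector.*

*No: For every $\alpha\in\mathcal H$, fewer than $\eta|\mathcal V|$ vertices have both $\|\alpha_v\|_\infty\ge\eta$ and $\|\alpha_v\|\le M$.*

Proof: Take $\zeta=\eta^6/(64M^4)$, then $a=16\tau^2M^2/\eta^2$ and $\chi=\eta^2/(4a^2)$. Define $\mathcal H$ by the equations

$$\sum_{l\in\pi_{ev}^{-1}(i)}\alpha_v(l)=\sum_{l\in\pi_{ew}^{-1}(i)}\alpha_w(l) \tag{14}$$

for all edges $e=(v,w)$ and all $i$. A labeling that satisfies all edges gives the Yes case.

Suppose that the No case fails for $\alpha$, and let $\mathcal V_0$ be the set of vertices with the two properties. At $v\in\mathcal V_0$ call a label *visible* if $|\alpha_v(l)|\ge\eta/(4\tau)$. There are at most $a$ such labels. By (a) and (c), at least a fraction $\eta^2/2-\chi a^2=\eta^2/4$ of the edges lie within $\mathcal V_0$ and have maps that are injective on the visible labels at both ends.

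On such an edge take a label $l$ with $|\alpha_v(l)|\ge\eta$, and let $i=\pi_{ev}(l)$. By (b) the invisible labels contribute at most $\eta/4$ to either side of (14). The left side is thus at least $3\eta/4$ in absolute value. The right side has at most one visible term, which must then have absolute value at least $\eta/2$.

Now give each $v\in\mathcal V_0$ a random label among the at most $4M^2/\eta^2$ labels with $|\alpha_v(l)|\ge\eta/2$. The expected fraction of satisfied edges is at least $(\eta^2/4)(\eta^2/4M^2)^2=\zeta$. ∎

**Theorem 3** *Fix $\kappa>1$ and $0<\delta<L(\kappa)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm has excess at most $L(\kappa)-\delta$ on all rational $\kappa$-conditioned instances. Unless $\mathrm{RP}=\mathrm{NP}$, no randomized polynomial time algorithm has this guarantee in expectation.*

Proof: Take an admissible profile with $\Phi_0-\Phi_1>L(\kappa)-\delta/2$. Some $\sigma_j$ is positive, since otherwise $\Phi(1,0)\le\Phi_1$. Hence $r>0$. The bound $\Phi(t,\theta)\ge\ln t+(q+r\theta^2)/t$ confines the infimum to a compact set, locally uniformly in the parameters. So $\Phi_0-\Phi_1$ is continuous in them.

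After a small perturbation, and repetition of triples, we may therefore assume the following.

- There are $d$ triples, each with the weight $\mu/d$, and the $m_j$ are nonzero rationals.
- $U_j=u_j(\omega)$, where $\omega$ is uniform on a finite set $\Omega$ and $u_j$ is rational with mean zero.
- The number $\epsilon_1=\sum_j\mu_j\sigma_j^2/r$ is at most $\epsilon$, and $\sqrt{1+\epsilon_1}$ is rational. This is arranged last, by increasing $r$ slightly.

Choose $M\ge1$ and $t_0>0$ so that $\ln t+(q+r\theta^2)/t\ge\Phi_0$ whenever $|\theta|>M$ or $t<t_0$. Let $\eta$ be small, and take $\mathcal H$ from Lemma 5.

The core has one coordinate for each $(v,j,\omega_1,\dots,\omega_R)\in\mathcal V\times\{1,\dots,d\}\times\Omega^R$, with the value $m_j$. Let $P$ be the projection on the space of the vectors

$$f_\alpha(v,j,\omega_1,\dots,\omega_R)=\sum_{l=1}^R\alpha_v(l)\,u_j(\omega_l),\qquad\alpha\in\mathcal H.$$

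It is rational and computable in polynomial time. Since the $u_j$ have mean zero, $Pm=0$ and

$$\frac{Q(m+f_\alpha)}h=\frac{\|f_\alpha\|^2}{\epsilon_1h}=\frac r{|\mathcal V|}\sum_v\|\alpha_v\|^2.$$

From $1+\ln u=\min_t(\ln t+u/t)$, together with (6) and (7), we obtain

$$1+\min_\nu\Gamma_\nu=\min_{t>0,\ \alpha\in\mathcal H}\ \frac1{|\mathcal V|}\sum_v\Psi(t,\alpha_v), \tag{15}$$

where, with $U_{j1},\dots,U_{jR}$ independent copies of $U_j$,

$$\Psi(t,a)=\ln t+\frac1t\Big(q+r\|a\|^2+\sum_j\mu_jE\min\Big\{\Big(m_j+\sum_la(l)U_{jl}\Big)^2,t\Big\}\Big).$$

In the Yes case the choice $t=1$ shows that (15) is at most $\Phi_1$.

In the No case, if $t<t_0$ or $\|a\|>M$, then $\Psi(t,a)\ge\Phi_0$. Suppose next that $t\ge t_0$ and $\|a\|_\infty<\eta$. A sum of independent centered variables $\xi_l$ with total variance $s^2>0$ is within Wasserstein distance $3\sum E|\xi_l|^3/s^2$ of $sZ$, [4, Chapter 3]. For $\xi_l=a(l)U_{jl}$ this is at most $3\eta\max|u_j|$. The function $y\mapsto\min(y^2,t)/t$ has Lipschitz constant at most $2/\sqrt{t_0}$, so

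$$\Psi(t,a)\ge\Phi(t,\|a\|)-O(\eta)\ge\Phi_0-O(\eta),$$

with a constant that depends only on the profile. The vertices not covered by these cases form a fraction less than $\eta$, and for them $\Psi\ge1+\ln q$. Thus (15) is at least $\Phi_0-O(\eta)$.

Fix $\eta$ small and then $N$ large, and embed the core as in Section 2.3. Instances with $J<N$ have boundedly many vertices and can be decided directly. By Lemma 3 it is NP-hard to tell whether $\min_\gamma C_\gamma/n$ is below one constant or above another, where the two constants differ by more than $L(\kappa)-2\delta/3$.

An index set with excess at most $L(\kappa)-3\delta/4$ certifies the Yes case. If the expected excess is at most $L(\kappa)-\delta$, Markov's inequality yields such a set with probability bounded away from zero. ∎

## 4 Examples

We give three examples. The first two are profiles, and they supply the lower bounds in (2) and (3).

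**Theorem 4** *We have $L(\kappa)\ge\frac{\pi-2}{\pi^2}\epsilon^2-O(\epsilon^3)$ as $\epsilon\to0$. For all $\kappa>1$ we have $L(\kappa)>0$ and $L(\kappa)\ge\ln\kappa-11$.*

Proof: The first example has a single triple. Let $U=\pm\epsilon/2$ with equal probabilities, and put

$$m=1,\qquad\mu=4\epsilon/\pi,\qquad q=1-\mu/2,\qquad r=\mu\epsilon/4.$$

Then $\Phi_1=1+\mu/2-\mu\epsilon/4+O(\epsilon^3)$.

Given $t$ and $\theta$, let $F$ be the event $(1+\theta\epsilon Z/2)^2\le t$, and write $\Pr(F)=\frac12+u$. The least mean square error of a two-level quantizer of $Z$ is $1-2/\pi$, [13], which implies $(EZ\mathbf 1_F)^2\le\frac2\pi(\frac14-u^2)$. We have $\Phi(t,\theta)=\ln t+B/t+\mu(\frac12-u)$, where

$$\begin{aligned}B&=q+r\theta^2+\mu E(1+\theta\epsilon Z/2)^2\mathbf 1_F\\&\ge1+\mu u+\mu\epsilon\Big(\frac{\theta^2}4+\theta EZ\mathbf 1_F\Big)\ \ge\ 1+\mu u-\frac{2\mu\epsilon}\pi\Big(\frac14-u^2\Big).\end{aligned}$$

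Use $\ln t+B/t\ge1+\ln B$ and expand the logarithm of the last expression. This gives

$$\Phi(t,\theta)\ge1+\frac\mu2-\frac{\mu\epsilon}{2\pi}+\Big(\frac{2\mu\epsilon}\pi-\frac{\mu^2}2\Big)u^2-O(\epsilon^3).$$

The coefficient of $u^2$ vanishes. Hence $\Phi_0-\Phi_1\ge\mu\epsilon(\frac14-\frac1{2\pi})-O(\epsilon^3)$, which is the first claim. Positivity for all $\kappa$ follows because $L$ is nondecreasing.

In the second example we may assume $\epsilon\ge4$. Choose $d$ with $4^d\le\epsilon<4^{d+1}$. For $j=1,\dots,d$ let $\mu_j=\ln4$ and $m_j=2^j$, and let $m_j+U_j$ equal $2^d$ with probability $2^{j-d}$ and zero otherwise. Since $\sigma_j^2\le2^{j+d}$, the choice $q=1$, $r=2\ln4$ is admissible. It gives $\Phi_1\le1+4\ln4$.

A centered normal density at a point $y$ is at most $1/(|y|\sqrt{2\pi e})$, whatever its variance. So for $m_j\ge2\sqrt t$,

$$\Pr\big(|m_j+\theta\sigma_jZ|\le\sqrt t\big)\le\sqrt t/m_j.$$

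Let $j_0$ be the least $j\ge1$ with $2^j\ge2\sqrt t$. These probabilities sum to at most 1 over $j\ge j_0$, whence

$$\Phi(t,\theta)\ge\ln t+1/t+(d-j_0)\ln4.$$

If $t\le1$ then $j_0=1$, and if $t>1$ then $4^{j_0}<16t$. In both cases the right side is at least $(d-2)\ln4$. Therefore

$$\Phi_0-\Phi_1\ge(d-6)\ln4-1\ge\ln\epsilon-7\ln4-1\ge\ln\kappa-11.\qquad∎$$

The third example shows that the exponent in Theorem 1 cannot be improved. Its matrix differs from the identity by a matrix of rank one.

**Theorem 5** *For every sufficiently small $\epsilon>0$ there are $\kappa$-conditioned instances, with arbitrarily large $n$, on which the threshold rule has excess at least $\epsilon^{4/3}/10$.*

Proof: Take a rational $\eta=(1+o(1))\epsilon^{2/3}/4$, and put $q=(1-\eta)/2$ and $\epsilon_1=\epsilon$. The core consists of three consecutive blocks of even sizes, with $h$ large, and $P$ is the projection on the vector $v$ in the table.

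| block | size | $m_i$ | $v_i$ |
|---|---|---|---|
| 1 | $h/8$ | $2$ | $-2$ |
| 2 | $\eta h$ | $1$ | $\pm\eta^{-1/2}$, alternating |
| 3 | $2h$ | $1/2$ | $1/2$ |

In this proof inner products and squared norms are divided by $h$. Then $\langle v,m\rangle=0$ and $\|v\|^2=2$. Lemma 2, with $y=m+\theta v$, gives

$$\frac{T^0_\nu}h=\|m_{\bar\nu}\|^2-\frac{\epsilon\langle v,m_{\bar\nu}\rangle^2}{2+\epsilon\|v_{\bar\nu}\|^2},$$

so that

$$\Gamma_\nu=\ln\Big(q+\|m_{\bar\nu}\|^2-\frac\epsilon2\langle v,m_{\bar\nu}\rangle^2\Big)+\frac{|\nu|}h+O(\epsilon^2). \tag{16}$$

The threshold sets of the core are its initial segments. As $|\nu|/h$ grows within block 1, the argument of the logarithm falls at the rate $4+O(\epsilon)$ and is at most $\frac32+o(1)$, so the main part of (16) decreases. Within block 3 the argument falls at the rate $\frac14+O(\epsilon)$ and is at least $\frac12-o(1)$, so the main part increases.

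It remains to consider segments made of block 1 and a fraction $f\in[0,1]$ of block 2. For these $\langle v,m_{\bar\nu}\rangle=\frac12+O(1/(h\sqrt\eta))$. For large $h$ the argument is then $1+(\frac12-f)\eta-\epsilon/8+O(\epsilon^2)$. Since $\ln(1+u)\ge u-u^2$ for small $u$, every threshold set satisfies

$$\Gamma_\nu\ge\frac18+\frac\eta2-\frac\epsilon8-\frac{\eta^2}4-O(\epsilon\eta).$$

Now let $\nu$ consist of block 1 and the half of block 2 where $v_i<0$. Then $\langle v,m_{\bar\nu}\rangle=(1+\sqrt\eta)/2$, and

$$\Gamma_\nu\le\frac18+\frac\eta2-\frac\epsilon8-\frac{\epsilon\sqrt\eta}4+O(\epsilon^2).$$

The two bounds differ by $(\frac7{64}-o(1))\epsilon^{4/3}$.

Embed the core with $N$ large. Since $W^{-1}x=W'x$, each candidate of the threshold rule, or its complement, contains the anchor and meets the core in an initial segment. Lemma 3 completes the proof. ∎

The ties in this example are not essential. We may add to $m$ a small vector that is orthogonal to $v$ and strictly decreasing along each block, which leaves the threshold sets unchanged. Together, Theorems 2 and 5 show that in the worst case over nearly orthonormal bases, thresholding the adjusted coefficients $y(0)$ beats thresholding the original ones by a factor of order at least $\epsilon^{-2/3}$. By Theorems 3 and 4, unless $\mathrm{RP}=\mathrm{NP}$, no polynomial time rule improves on this by more than a constant factor.
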